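# The Multiplicity of Well-Conditioned Benchmarks in Prototype Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for prototype clustering are often stated relative to a benchmark: a partition whose clusters lie in balls of a common radius $D$, with centers at least $\sigma D$ apart for some $\sigma>2$. We ask how many benchmarks one Euclidean data set can have. For two balanced clusters and $n$ points in unrestricted dimension, the maximum has exact order $n^{\lfloor M\rfloor}$, where $M=4/(\sigma^2(\sigma^2-4))$. For any number $k$ of balanced clusters, the maximum is bounded if and only if $\sigma>\sqrt{2+2\sqrt2}$. It has exact order $n^{\lfloor k/2\rfloor\lfloor M\rfloor}$ once the clustering condition number exceeds an absolute constant. The same exponents give the number of Hamming tubes needed to cover all benchmarks. At the threshold, the number of queries needed to identify a benchmark jumps from bounded to linear. The proof converts a large family of benchmarks into a sequence of orthogonal projections, whose length is controlled by the inversive distance between two balls.

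## 1. Introduction

### 1.1. The gap between conditioning and identifiability

A recovery theorem for clustering needs a target. In the framework of Li and Cao [1], the target is a benchmark partition together with one anchor per cluster. The anchors are free: they need not be means or medians, and they need not minimize any loss. A benchmark is graded by a condition number that compares its radius $D_{\rm eff}$ with its margin $\gamma=\Delta_0-2D_{\rm eff}$, where $\Delta_0$ is the smallest distance between anchors. The condition number is $D_{\rm eff}/\gamma$ for linear loss, and the square of this for $k$-means. Near-optimal solutions are shown to be close to a well-conditioned benchmark, up to terms measuring its suboptimality and the displacement of the prototypes from its anchors.

The benchmark is chosen by the analyst, and the data need not determine it. It is unique when $\Delta_0>4D_{\rm eff}$. At the other extreme, the requirement $\gamma>0$ may exclude nothing, since every bipartition of a regular simplex satisfies it. This leaves the following question.

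*How many partitions of one data set can all be well conditioned?*

The answer measures how much a small condition number says about the partition before any loss or algorithm is chosen.

### 1.2. Our contribution: An exact multiplicity exponent

Consider benchmarks with $\Delta_0\ge\sigma D_{\rm eff}$, so that the linear-loss condition number is at most $\kappa:=1/(\sigma-2)$. Assume that each cluster holds at least a fixed fraction of the points. The count is governed by
$$
M=\frac{4}{\sigma^2(\sigma^2-4)}=\frac\kappa4-\frac5{16}+O(1/\kappa).
$$
The results fall into four groups.

*1. The exact count for two clusters.* The largest number of benchmarks of $n$ points has order $n^{\lfloor M\rfloor}$ for every $\sigma>2$ (Theorem 3.6). No logarithmic factors or fractional exponents occur, even at the transition points.

*2. A sharp threshold for every $k$.* The count is bounded independently of sample size and dimension exactly when $\sigma>\sqrt{2+2\sqrt2}\approx2.197$. Without balance, the threshold is $1+\sqrt2$ (Proposition 7.1).

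*3. Clusters pair up.* For $M$ above an absolute constant and every $k$, the count has order $n^{\lfloor k/2\rfloor\lfloor M\rfloor}$ (Theorem 5.2). In this range three clusters are, in order of growth, no more ambiguous than two. Some restriction on $M$ is necessary (Proposition 4.3).

*4. Lists and queries.* The same exponents describe covering all benchmarks up to a given misclassification rate. The threshold in item 2 also separates bounded from linear query complexity (Section 6).

### 1.3. Related work

The closest line of work counts the clusterings that satisfy a separation property. Balcan, Blum and Vempala [2] introduced clustering complexity, the length of a list that approximates every admissible target. Daniely, Linial and Saks [3] proved that a metric space has boundedly many balanced clusterings in which each point is closer on average, by a fixed factor greater than one, to its own cluster than to any other. Their proof uses the fact that two such clusterings differ on a constant fraction of the points. This fails for the benchmarks of [1], and a polynomial regime appears instead.

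A second line counts large-margin partitions. A two-cluster benchmark is separated by a hyperplane whose margin is at least $1/(4\kappa+1)$ times the radius of the data. The VC bound for margin classifiers [4, 5] and Sauer's lemma therefore give $O(n^{(4\kappa+1)^2+1})$ benchmarks. Enumeration bounds of the same type appear in [6, 7]. These are the best dimension-free bounds we know of in the literature. At $\kappa=5$ the exponent above is $442$, whereas the true exponent for balanced benchmarks is $0$. Even the exact VC dimension would give an exponent about four times too large as $\kappa\to\infty$ (Remark 1).

A third line asks when a given objective or relaxation recovers clusters planted in disjoint balls [8, 9, 10]. Theorem 4.1 of [1] is of this kind. Such results concern one planted partition and do not count its competitors. Recovery from same-cluster queries under margin conditions was introduced in [11] and developed in [12]. Our query lower bound uses a single hidden point, as in [12].

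Our proof borrows three classical ideas: the majority vote of the halving algorithm [13], an energy argument of the kind used for weak regularity [14], and the inversive distance between spheres [15].

### 1.4. Organization

Section 2 gives the definitions. Section 3 proves the main upper bounds, and Section 4 constructs extremal data sets. Section 5 determines the exponent for many clusters. Section 6 treats lists and queries, Section 7 examines the assumptions, and Section 8 states what remains open. Appendices A and B contain two deferred proofs.

## 2. Framework and geometric setup

### 2.1. Notation

Let $[m]=\{1,\dots,m\}$, and let $B(z,r)$ denote a closed Euclidean ball. A data set is a sequence $S=(x_1,\dots,x_n)$ in $\mathbb R^d$, with repetitions allowed. Partitions of $[n]$ are unordered and have exactly $k\ge2$ nonempty parts. The misclassification rate $p(\mathcal C,\mathcal C')$ is the fraction of indices on which two partitions disagree under the best matching of their parts. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ refer to large $n$. Their constants may depend on $k$, $\sigma$ and the balance $c$, but never on $d$ or the data.

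### 2.2. Benchmark geometry

**Definition 2.1 (Benchmarks).** Let $\sigma>2$. A partition $\{C_1,\dots,C_k\}$ is a *$\sigma$-benchmark* of $S$ if there are $D>0$ and anchors $\theta_1,\dots,\theta_k\in\mathbb R^d$ with
$$
\|x_i-\theta_j\|\le D\quad(i\in C_j),\qquad \|\theta_j-\theta_l\|\ge\sigma D\quad(j\ne l).
$$
It is a *$(\sigma,c)$-benchmark* if also $|C_j|\ge cn$ for all $j$. Let $N_k(n;\sigma,c)$ be the largest number of $(\sigma,c)$-benchmarks of an $n$-point data set in any dimension.

Different benchmarks may use different anchors and radii. Suppose that distinct $\sigma$-benchmarks $\mathcal C,\mathcal C'$ use radii $D,D'$. Neither refines the other, so two points lie together in $\mathcal C$ and apart in $\mathcal C'$. Bounding their distance from both sides gives
$$
(\sigma-2)D'\le2D. \tag{1}
$$

**Remark 1 (The two extremes).** Applying (1) in both directions shows that there is at most one benchmark when $\sigma>4$. For the other extreme, take the standard basis of $\mathbb R^n$ as data. The anchors $\pm s$, with $s\in\{-1,1\}^n$, realize any bipartition with radius $\sqrt{n-1}$ and separation $2\sqrt n$. All bipartitions are thus $\sigma$-benchmarks when $n\le\sigma^2/(\sigma^2-4)$, and this bound exceeds $4M$.

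### 2.3. Anchor families

It is convenient to count anchor tuples at unit radius.

**Definition 2.2 (Families and pins).** A *$\sigma$-family* on $S$ is a nonempty set $\mathcal F$ of tuples $\theta=(\theta_1,\dots,\theta_k)$ such that $\|\theta_j-\theta_l\|\ge\sigma$ for $j\ne l$ and the balls $B(\theta_j,1)$ cover $S$. Each member induces a labeling $\ell_\theta:[n]\to[k]$, defined by $x_i\in B(\theta_{\ell_\theta(i)},1)$.

- The family is *localized* if there are points $o_j$ with $\|\theta_j-o_j\|\le2$ for all $\theta\in\mathcal F$ and all $j$.
- It is *pinned* by sets $Q_1,\dots,Q_k$, each consisting of one or two points, if $Q_j\subset B(\theta_j,1)$ for all $\theta\in\mathcal F$ and all $j$.
- The pins are *spread* if $\operatorname{diam}(Q_j\cup Q_l)\ge1/8$ for all $j\ne l$.

Pins need not be data points. Every pinned family is localized.

**Lemma 2.3 (Normalization).** Let $2<\sigma'<\sigma$. There is $a=a(k,\sigma,\sigma')>0$ with the following property. Given a nonempty set $\mathcal B$ of $\sigma$-benchmarks of $S$, some rescaling of $S$ carries a localized $\sigma'$-family of size at least $a|\mathcal B|$ whose members induce distinct elements of $\mathcal B$. If $\mathcal B$ consists of $(\sigma,c)$-benchmarks with $c>0$, there is such a family of size at least $ac^k|\mathcal B|$ that is pinned by single points.

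*Proof.* Fix a radius and ordered anchors for each benchmark. By (1), the radii lie in boundedly many intervals of the form $[D_0\sigma'/\sigma,D_0]$. Keep the most popular interval and rescale so that $D_0=1$. This gives a $\sigma'$-family.

Fix one member $\theta^0$. Every anchor of every member is within distance $1$ of a data point, hence within distance $2$ of an anchor of $\theta^0$. Keeping the most popular of the $k^k$ possible assignments localizes the family.

In the balanced case, draw $i_1,\dots,i_k$ independently and uniformly from $[n]$. Each member satisfies $\ell_\theta(i_j)=j$ for all $j$ with probability at least $c^k$. So some choice of pins $\{x_{i_j}\}$ retains a fraction at least $c^k$ of the family. ∎

## 3. Main counting results

### 3.1. Multiplicity index

**Definition 3.1.** For $\sigma>2$, put $H=\sigma^2/2-1>1$. The *multiplicity index* is
$$
M=M(\sigma)=\frac1{H^2-1}=\frac1{\sigma^2-4}-\frac1{\sigma^2}.
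$$

The index is decreasing in $\sigma$. It equals the positive integer $m$ at
$$
\sigma_m=\Bigl(2+2\sqrt{1+1/m}\Bigr)^{1/2}.
$$

### 3.2. From families to ladders

Consider revealing an unknown member of a family in stages. At each stage, predict every label by a vote among the surviving members, and then reveal one label on which the vote is wrong. There are at most $kn$ choices per stage, so the number of stages should bound the exponent. The next definition is the geometric limit of this process.

**Definition 3.2 (Ladder).** Let $\theta_1,\dots,\theta_k$ have pairwise distances at least $\sigma$. Let $P_0,\dots,P_E$ be the orthogonal projections onto linear subspaces $V_0\subseteq\dots\subseteq V_E$. Put
$$
\xi_j^t=\theta_j-P_t\theta_j,\qquad B_j^t=\bigl\{x:\|x-P_t\theta_j\|^2+\|\xi_j^t\|^2\le1\bigr\}.
$$
A *ladder of length $E$* consists of these objects and, for each step $t\in[E]$, a *donor* $j_t\in[k]$ and a *receiver* $l_t\in[k]\setminus\{j_t\}$ such that
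$$
B_{j_t}^{t-1}\cap B_{l_t}^t\ne\emptyset .
$$
The ladder is *pinned* by sets $Q_j$ of one or two points if $Q_j\subset B_j^t$ for all $j$ and all $0\le t\le E$.

Informally, $P_t\theta_j$ is the mean of anchor $j$ over the survivors at stage $t$, and $\|\xi_j^t\|^2$ is its variance.

**Proposition 3.3 (Ladder principle).** Fix $k$, $\sigma$ and an integer $e\ge0$. If there is no ladder of length $e+1$, then every localized $\sigma$-family on $n\ge1$ points induces at most $Cn^e$ labelings, where $C=C(k,\sigma,e)$. The statement remains true if both the ladder and the family are required to be pinned, or if both are required to have spread pins.

The proof is in Appendix A. It remains to bound the length of a ladder.

### 3.3. A potential for two clusters

Consider a pinned ladder, and append $P_{E+1}=I$, so that $\xi_j^{E+1}=0$. Each $B_j^t$ is a nonempty ball of radius $r_j^t=(1-\|\xi_j^t\|^2)^{1/2}$. Let
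$$
w_j^t=(P_t-P_{t-1})\theta_j .
$$
Increments belonging to different values of $t$ are orthogonal. Hence
$$
\xi_j^{t-1}=\sum_{s=t}^{E+1}w_j^s,\qquad (r_j^t)^2=(r_j^{t-1})^2+\|w_j^t\|^2,\qquad \sum_t\|w_j^t\|^2\le1. \tag{2}
$$

**Lemma 3.4 (Cost of one step).** If step $t$ has donor $j$ and receiver $l$, then
$$
r_j^{t-1}r_l^t\ge H+\langle\xi_j^{t-1},\xi_l^{t-1}\rangle, \tag{3}
$$
and consequently
$$
\|w_l^t\|^2\ge\sigma^2-4+\|\xi_j^{t-1}+\xi_l^{t-1}\|^2. \tag{4}
$$

*Proof.* The centers of $B_j^{t-1}$ and $B_l^t$ differ by $P_{t-1}(\theta_j-\theta_l)-w_l^t$, and these two terms are orthogonal. Since the balls meet,
$$
\begin{aligned}
(r_j^{t-1}+r_l^t)^2&\ge\sigma^2-\|\xi_j^{t-1}-\xi_l^{t-1}\|^2+\|w_l^t\|^2\\
&=\sigma^2-2+(r_j^{t-1})^2+(r_l^t)^2+2\langle\xi_j^{t-1},\xi_l^{t-1}\rangle .
\end{aligned}
$$
This is (3). To obtain (4), combine it with
$$
2r_j^{t-1}r_l^t\le(r_j^{t-1})^2+(r_l^t)^2=2-\|\xi_j^{t-1}\|^2-\|\xi_l^{t-1}\|^2+\|w_l^t\|^2. \qquad ∎
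$$

**Lemma 3.5 (Aggregate cost).** In a pinned ladder:

1. for each pair $j\ne l$, at most $M$ steps have $\{j_t,l_t\}=\{j,l\}$;
2. each label is the receiver of at most $M$ steps.

*Proof.* Fix $j\ne l$. For $0\le t\le E+1$, define
$$
h_t=H+\langle\xi_j^t,\xi_l^t\rangle,\qquad
\Phi_t=\frac{(r_j^tr_l^t)^2}{h_t^2-(r_j^tr_l^t)^2}.
$$
By Cauchy–Schwarz, $\|\xi_j^t\|\|\xi_l^t\|+r_j^tr_l^t\le1$. Thus $h_t-r_j^tr_l^t\ge H-1>0$, and $\Phi_t$ is well defined and nonnegative. It is symmetric in $j$ and $l$, and $\Phi_{E+1}=1/(H^2-1)=M$.

We first show that $\Phi_t\ge\Phi_{t-1}$. This is clear if $r_j^{t-1}=0$. Otherwise, for $s\ge t-1$ put
$$
U_s=(h_s/r_j^s)^2-(r_l^s)^2>0,\qquad\text{so that}\qquad \Phi_s=(r_l^s)^2/U_s .
$$
For $s\ge t$ we have $h_s=h_{s-1}-\langle w_j^s,w_l^s\rangle$. Cauchy–Schwarz and (2) give
$$
h_s^2\le\bigl(h_{s-1}+\|w_j^s\|\|w_l^s\|\bigr)^2\le(r_j^s)^2\Bigl[(h_{s-1}/r_j^{s-1})^2+\|w_l^s\|^2\Bigr].
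$$
Dividing by $(r_j^s)^2$ and subtracting $(r_l^s)^2$ shows that $U_s\le U_{s-1}$. Therefore
$$
\Phi_t\ge\frac{(r_l^{t-1})^2+\|w_l^t\|^2}{U_{t-1}}=\Phi_{t-1}+\frac{\|w_l^t\|^2}{U_{t-1}} .
$$

Now suppose that step $t$ has donor $j$ and receiver $l$. Then (3) gives $r_j^{t-1}>0$ and $(r_l^t)^2\ge(h_{t-1}/r_j^{t-1})^2$. The latter says that $\|w_l^t\|^2\ge U_{t-1}$, so $\Phi_t\ge\Phi_{t-1}+1$. By symmetry, the same holds for a step with donor $l$ and receiver $j$. Since $\Phi$ is nondecreasing with values in $[0,M]$, part 1 follows.

For part 2, every step received by $l$ satisfies $\|w_l^t\|^2\ge U_{t-1}\ge U_{E+1}=1/M$, whichever label is the donor. Now apply the last inequality in (2). ∎

**Remark 2.** Suppose that $\|\theta_j-\theta_l\|=\sigma$ and both radii are positive. Then $h_t/(r_j^tr_l^t)=\cosh\delta_t$, where $\delta_t$ is the inversive distance [15] between the boundaries of $B_j^t$ and $B_l^t$. The potential is $\Phi_t=1/\sinh^2\delta_t$.

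### 3.4. The counting bound

**Theorem 3.6 (Number of benchmarks).** Let $k\ge2$, $\sigma>2$ and $0<c<1/k$. Then
$$
n^{\lfloor k/2\rfloor\lfloor M\rfloor}\lesssim N_k(n;\sigma,c)\lesssim n^{k\lfloor M\rfloor}.
$$
In particular, $N_k(n;\sigma,c)$ is bounded in $n$ if and only if $\sigma>\sigma_1=\sqrt{2+2\sqrt2}$. For two clusters,
$$
N_2(n;\sigma,c)\asymp n^{\lfloor M\rfloor}.
$$

*Proof.* Choose $\sigma'\in(2,\sigma)$ so close to $\sigma$ that $\lfloor M(\sigma')\rfloor=\lfloor M(\sigma)\rfloor$. This is possible even when $M(\sigma)$ is an integer, because $M$ is continuous and decreasing. By Lemma 2.3, it suffices to bound the number of labelings induced by a pinned $\sigma'$-family.

By Lemma 3.5, a pinned ladder with separation $\sigma'$ has length at most $k\lfloor M\rfloor$, and at most $\lfloor M\rfloor$ if $k=2$. Proposition 3.3 gives the upper bounds. The lower bound is Proposition 4.2 below. ∎

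### 3.5. Interpretation of the counting bound

For two balanced clusters, the theorem gives an infinite sequence of transitions. The values of $\kappa$ below are rounded.

| Separation | Condition number $\kappa$ | Order of the largest count |
|---|---|---|
| $\sigma>\sigma_1$ | below $5.07$ | $1$ |
| $\sigma_2<\sigma\le\sigma_1$ | $5.07$ to $9.14$ | $n$ |
| $\sigma_3<\sigma\le\sigma_2$ | $9.14$ to $13.17$ | $n^2$ |
| $\sigma_{m+1}<\sigma\le\sigma_m$ | about $4m$ | $n^m$ |

Each increase of about four in the condition number allows one more point, chosen freely from a linear number of candidates, to change clusters. The value of the balance coefficient affects only the constants.

## 4. Examples

### 4.1. A basic configuration

Both constructions below use one calculation. Let $r,s>0$ satisfy $r^2+s^2=1$, let $b\in(0,1]$, and put $L=\sqrt{r^2+2rb}$. For orthogonal unit vectors $e_0,e$, define
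$$
x(e_0,e)=\frac r{r+b}\,(Le_0+be).
$$

**Lemma 4.1.** Let $u,v$ be unit vectors orthogonal to $e_0$, and set $\theta=-sv$ and $\theta'=Le_0+u$. Then $0\in B(\theta,1)$ and $Le_0\in B(\theta',1)$. Moreover:

1. $\|x(e_0,e)-\theta\|=1$ if $\langle e,v\rangle=0$;
2. $\|x(e_0,e)-\theta'\|=1$ if $\langle e,u\rangle=b$;
3. $\|\theta-\theta'\|^2=2+2(rb+s\langle u,v\rangle)$.

*Proof.* The first assertion is immediate. The vector $z=Le_0+be$ has norm $r+b$. So $x=x(e_0,e)$ satisfies $\|x\|=r$ and $\|x-z\|=b$. In part 1, $x$ is orthogonal to $\theta$. In part 2, the vector $\theta'-z=u-be$ is orthogonal to $z$ and has squared norm $1-b^2$. Part 3 is the expansion of $L^2+\|u+sv\|^2$. ∎

### 4.2. Extremal data sets

**Proposition 4.2.** Under the assumptions of Theorem 3.6, $N_k(n;\sigma,c)\gtrsim n^{\lfloor k/2\rfloor\lfloor M\rfloor}$.

*Proof.* Let $m=\lfloor M\rfloor$. If $m=0$, take $k$ distinct point masses of nearly equal size. Otherwise $\sigma\le\sigma_m$. Put $N=\lfloor n/k\rfloor>m$, take orthonormal vectors $e_0,\dots,e_N$, and set
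$$
b=m^{-1/2},\qquad r=(m+1)^{-1/2},\qquad s=\sqrt{m/(m+1)} .
$$
Use as data the points $x(e_0,e_i)$ for $i\in[N]$, together with copies of $0$ and of $Le_0$.

For an $m$-element set $J\subset[N]$, apply Lemma 4.1 with $u=v=m^{-1/2}\sum_{i\in J}e_i$. The unit ball about $\theta'$ contains $Le_0$ and the points indexed by $J$. The unit ball about $\theta$ contains all the others. The squared separation is
$$
2+2(rb+s)=2+2\sqrt{1+1/m}=\sigma_m^2 .
$$
This gives $\binom Nm$ distinct bipartitions, whose cluster sizes do not depend on $J$.

Take $\lfloor k/2\rfloor$ distant translates of this configuration, and one further distant point mass if $k$ is odd. Choose the numbers of copies so that the cluster sizes sum to $n$ and each is $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. The sets $J$ can be chosen independently in the translates, giving $\binom Nm^{\lfloor k/2\rfloor}$ benchmarks. ∎

In this example, taking $J=[m]$ and $V_t=\operatorname{span}(e_0,\dots,e_t)$ gives a ladder with $\Phi_t=t$ for $0\le t\le m$. The potential argument therefore loses nothing at any step.

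### 4.3. Three clusters sharing a donor

For moderate $M$, disjoint pairs are not always the best arrangement.

**Proposition 4.3.** If $M\ge\sqrt2$ and $0<c<1/3$, then $N_3(n;\sigma,c)\gtrsim n^2$.

*Proof.* Let $r=s=1/\sqrt2$, $b=\cos(\pi/8)$ and $b'=\sin(\pi/8)$. Take orthonormal vectors $e_0,e_1,\dots,e_N,f_1,\dots,f_N$ with $N=\lfloor n/6\rfloor$. The data are the points $x(e_0,e_i)$ and $x(-e_0,f_i)$, together with copies of $0$ and $\pm Le_0$. For $(i,i')\in[N]^2$, use the anchors
$$
\theta_0=-\tfrac12(e_i+f_{i'}),\qquad
\theta_+=Le_0+be_i+b'f_{i'},\qquad
\theta_-=-Le_0+b'e_i+bf_{i'} .
$$
By Lemma 4.1, the unit ball about $\theta_+$ contains $Le_0$ and $x(e_0,e_i)$. The one about $\theta_-$ contains $-Le_0$ and $x(-e_0,f_{i'})$. The one about $\theta_0$ contains the rest. Choose the numbers of copies so that the cluster sizes differ by at most one.

Since $(b+b')/\sqrt2=b$, part 3 of the lemma gives $\|\theta_0-\theta_\pm\|^2=2+2\sqrt2\,b$. Also $\|\theta_+-\theta_-\|^2\ge4L^2=2+4\sqrt2\,b$. The smallest separation thus corresponds to $H^2=2b^2=1+1/\sqrt2$, that is, to $M=\sqrt2$. The $N^2$ partitions are distinct. ∎

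For $\sqrt2\le M<2$, this exceeds the order $n$ supplied by Proposition 4.2.

## 5. Refined analysis: Many clusters pair up

When the margin is small, sharing a donor no longer helps. By (4), a step with a small increment forces the residuals of its donor and receiver to be nearly opposite. If both residuals also have nearly unit length, the two anchors are nearly antipodal on a sphere of radius about one. A third anchor does not fit in the same ball.

### 5.1. Ladders with spread pins

**Lemma 5.1.** Let $M\ge2^{43}$ and $k\ge2$. Every ladder with spread pins has length at most $\lfloor k/2\rfloor(\lfloor M\rfloor-1)$.

The proof, in Appendix B, groups the labels into stars and charges the steps in each star to one anchor. The constant $2^{43}$ has not been optimized. It does not depend on $k$.

### 5.2. The exact exponent

**Theorem 5.2.** Let $M\ge2^{43}$. For every $k\ge2$ and $0<c<1/k$,
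$$
N_k(n;\sigma,c)\asymp n^{\lfloor k/2\rfloor\lfloor M\rfloor}.
$$

*Proof.* The lower bound is Proposition 4.2. As in Theorem 3.6, it suffices to prove the upper bound for the labelings induced by a $\sigma$-family pinned by single points $q_1,\dots,q_k$. Write $m=\lfloor M\rfloor$.

*Step 1: Twins.* The three squared distances between three points in a ball of radius $\rho$ sum to at most $9\rho^2$. Since $9(9/8)^2<12$, a ball of radius $9/8$ contains at most two anchors of any member.

Call distinct labels $j,l$ *twins* if $\|q_j-q_l\|<1/8$. In that case $\theta_j$ and $\theta_l$ both lie in $B(q_j,9/8)$. So each label has at most one twin. For a twin pair $T=\{j,l\}$ with $j<l$, let
$$
I_T=\{i:\|x_i-q_j\|<1/8\}.
$$
For $i\in I_T$, the anchor covering $x_i$ also lies in $B(q_j,9/8)$. Hence $\ell_\theta(i)\in T$ for every member $\theta$.

*Step 2: Witnesses.* Call $T$ *closed* for $\theta$ if $\ell_\theta^{-1}(T)=I_T$. If $T$ is not closed, choose a *witness* $i\notin I_T$ with $\ell_\theta(i)\in T$.

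There are at most $2^k$ possibilities for the set of closed pairs. Fix one, consisting of $u$ pairs, and put $k'=k-2u$ and $K'=\lfloor k'/2\rfloor$. At most $K'$ twin pairs remain, so there are at most $(2n)^{K'}$ choices of witnesses and their labels. Fix these as well.

*Step 3: Splitting.* For each closed pair $T$, the labels on $I_T$ come from a pinned family with two anchors. By Lemma 3.5 and Proposition 3.3, they can be assigned in $O(n^m)$ ways.

The remaining indices use only the other $k'$ anchors. Add each witness to the pin set of its label. The resulting pins are spread. Indeed, labels that are not twins already have $\|q_j-q_l\|\ge1/8$, and the witness of a remaining twin pair $j<l$ is at distance at least $1/8$ from $q_j$. By Lemma 5.1 and Proposition 3.3, the remaining indices have $O(n^{K'(m-1)})$ labelings. This bound also holds trivially if $k'\le1$.

The exponents from Steps 2 and 3 sum to $K'+um+K'(m-1)=\lfloor k/2\rfloor m$. ∎

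## 6. Operational implications

### 6.1. Covering the benchmarks by Hamming tubes

The benchmarks in Section 4 differ on few points, so one might expect a smaller exponent when some misclassification is tolerated. The exponent is in fact unchanged.

Let $\mathcal T(\varepsilon)$ be the least integer with the following property: every data set has a list of at most that many partitions such that each of its $(\sigma,c)$-benchmarks is within misclassification rate $\varepsilon$ of a listed partition. This is the clustering complexity of [2] for the benchmark property.

**Corollary 6.1.** Let $0<c<1/k$, and suppose that $k=2$, or $M<1$, or $M\ge2^{43}$. Put $e=\lfloor k/2\rfloor\lfloor M\rfloor$. Then $\mathcal T(\varepsilon)\asymp\varepsilon^{-e}$ as $\varepsilon\to0$.

We use Haussler's packing lemma [16] in the following form [17, Section 5.3]. Suppose a set system on $N$ elements has at most $Cs^a$ traces on every subset of size $s\ge1$, where $a>1$. Then any subfamily whose pairwise symmetric differences have size greater than an integer $\delta\in[1,N]$ has $O_{C,a}((N/\delta)^a)$ members.

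*Proof.* For $n=\lfloor1/(2\varepsilon)\rfloor$, a list must contain every benchmark. Proposition 4.2 then gives the lower bound.

The upper bound is immediate if $e=0$. Otherwise take a maximal set of benchmarks at pairwise distances greater than $\varepsilon$. This set is a valid list. Apply Lemma 2.3 to it, with $\sigma'$ as in Theorem 3.6, to obtain a pinned family $\mathcal F$.

Represent each member by the graph of its labeling, a subset of $[n]\times[k]$. The bounds proved for pinned families apply to every subsequence of the data, so this set system has $O(s^e)$ traces on $s$ elements. Its symmetric differences have size greater than $\lceil\varepsilon n\rceil$. For $e\ge2$, the packing lemma gives $|\mathcal F|=O(\varepsilon^{-e})$. For $e=1$, apply it with $a=2$ to $\mathcal F\times\mathcal F$, viewed on two disjoint copies of the ground set. ∎

### 6.2. Identifying a benchmark by queries

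Suppose that $S,k,\sigma,c$ are known, with $0<c<1/k$. An oracle holds an unknown $(\sigma,c)$-benchmark and answers whether two given indices lie in the same cluster.

**Corollary 6.2.** If $\sigma>\sqrt{2+2\sqrt2}$, the benchmark can be identified with a number of queries that depends only on $k,\sigma,c$. Otherwise, every randomized procedure with success probability at least $2/3$ needs $\Omega(n)$ queries in the worst case.

*Proof.* Above the threshold there are boundedly many candidates. While two remain, some query eliminates at least one.

At or below the threshold, use the configuration of Proposition 4.2 with $m=1$, together with $k-2$ distant point masses. Let $J=\{i\}$ with $i$ uniform in $[N]$. A query not involving point $i$ is answered as if $J$ were empty. Given those answers, a deterministic procedure with $q$ queries touches at most $2q$ points, and its output is the same for every untouched $i$. It therefore succeeds with probability at most $(2q+1)/N$. Averaging gives the same bound for randomized procedures. ∎

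## 7. Extensions

### 7.1. Benchmarks without balance

**Proposition 7.1.** For every $k\ge2$, the count $N_k(n;\sigma,0)$ is bounded in $n$ if and only if $\sigma>1+\sqrt2$.

*Proof.* Consider a ladder of length one, with $x\in B_j^0\cap B_l^1$. Both balls are centered in $V_1$, so they also contain $y=P_1x$. Then
$$
\|y-\theta_l\|^2=\|y-P_1\theta_l\|^2+\|\xi_l^1\|^2\le1,\qquad
\|y-\theta_j\|\le\|y-P_0\theta_j\|+\|\xi_j^0\|\le\sqrt2 .
$$
So no such ladder has separation greater than $1+\sqrt2$. For $\sigma>1+\sqrt2$, apply Lemma 2.3 with $\sigma'\in(1+\sqrt2,\sigma)$ and Proposition 3.3 with $e=0$.

Conversely, take the points $e_i/\sqrt2$ for orthonormal vectors $e_i$. The anchors $-e_i/\sqrt2$ and $(1+1/\sqrt2)e_i$ split off point $i$, with radius $1$ and separation $1+\sqrt2$. Adding $k-2$ distant singletons gives linearly many benchmarks. ∎

Dropping balance raises the upper exponents in Theorems 3.6 and 5.2 by at most $k-1$. Indeed, the largest cluster has at least $n/k$ points, so the random pins in Lemma 2.3 succeed with probability at least $k^{-1}n^{1-k}$.

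### 7.2. The role of the ambient space

Two members of a $\sigma'$-family induce the same labeling if their corresponding anchors are less than $\sigma'-2$ apart. Covering the balls $B(o_j,2)$ by sets of smaller diameter, and using Lemma 2.3, bounds the count in $\mathbb R^d$ by $e^{O(d)}$. Polynomial multiplicity therefore requires $d\gtrsim\log n$.

Logarithmic dimension also suffices when $M$ is not an integer. In that case $\sigma<\sigma_m$ in Proposition 4.2, so a small fixed distortion is harmless. The Johnson–Lindenstrauss lemma [18] embeds the $n^{O(1)}$ data points and anchors in dimension $O(\log n)$ with such a distortion.

Euclidean geometry cannot be dropped. Join $n$ data points pairwise by edges of length $2$, and for each nonempty subset add an anchor joined to its members by edges of length $1$. In the resulting path metric, every partition is a $4$-benchmark.

## 8. Discussion

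A linear-loss condition number below about $5.07$ determines a balanced partition up to boundedly many alternatives, although uniqueness is guaranteed only below $1/2$. Past that threshold, the exponent of the count grows linearly in the condition number. The extremal examples use anchors far from the cluster means, as the definition in [1] permits. They do not contradict the stability bound of [1], whose suboptimality and displacement terms penalize such anchors. They measure the ambiguity left by geometry alone.

Three matters remain unresolved. For $k\ge3$ and $1\le M<2^{43}$, Theorem 3.6 determines the exponent only within a factor of three, and Proposition 4.3 shows that the pairing formula can fail there. Without balance, we have found the boundedness threshold but not the exact exponent below it. Finally, Proposition 3.3 uses compactness, so its constants are not explicit, and it does not supply an efficient algorithm for listing the benchmarks.

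## Appendix A. Proofs for Section 3 (the ladder principle)

For a finite nonempty set $\mathcal A$ of tuples, let $\overline{\mathcal A}\in(\mathbb R^d)^k$ be its mean. Tuples carry the Euclidean norm of $\mathbb R^{dk}$.

### A.1. A regular subfamily

**Lemma A.1.** Given integers $k,w$ and numbers $R\ge1$ and $\eta>0$, there is $a>0$ with the following property. Let $\mathcal G$ be a finite nonempty set of $k$-tuples, and let $W$ be a set of at most $w$ vectors. Suppose that all components of the tuples, and all vectors in $W$, have norm at most $R$. Then there are $\mathcal F\subseteq\mathcal G$ with $|\mathcal F|\ge a|\mathcal G|$ and a tuple $\mu$ with components of norm at most $R$ such that:

1. $|\langle\theta_j-\mu_j,u\rangle|\le\eta$ for all $\theta\in\mathcal F$, $j\in[k]$ and $u\in W\cup\{\mu_1,\dots,\mu_k\}$;
2. $\|\overline{\mathcal A}-\mu\|\le\eta$ whenever $\mathcal A\subseteq\mathcal F$ and $|\mathcal A|\ge|\mathcal F|/k$.

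*Proof.* Let $\zeta>0$ be a parameter fixed below. Choose a nonempty $\mathcal H\subseteq\mathcal G$ maximizing
$$
\|\overline{\mathcal H}\|^2+\zeta\log|\mathcal H|,
$$
and put $\mu=\overline{\mathcal H}$. Comparison with $\mathcal G$ gives $|\mathcal H|\ge e^{-kR^2/\zeta}|\mathcal G|$.

Let $\mathcal A\subset\mathcal H$ have relative size $\rho\in(0,1)$, and let $\mathcal A'$ be its complement. The variance identity and maximality give
$$
\begin{aligned}
\rho\|\overline{\mathcal A}-\mu\|^2&\le\rho\|\overline{\mathcal A}\|^2+(1-\rho)\|\overline{\mathcal A'}\|^2-\|\mu\|^2\\
&\le\zeta\Bigl(\rho\log\frac1\rho+(1-\rho)\log\frac1{1-\rho}\Bigr)\le\zeta .
\end{aligned}\tag{5}
$$
The resulting bound is trivial for $\rho=1$.

There are at most $k(w+k)$ quantities $\langle\theta_j,u\rangle$ with $u$ as in part 1, and they lie in $[-R^2,R^2]$. Divide $\mathcal H$ into at most $b=b(k,w,R,\eta)$ classes on which each varies by at most $\eta/2$. Let $\mathcal F$ be the largest class.

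The number $b$ does not depend on $\zeta$, so we may take $\zeta=\eta^2/(4R^2bk)$. Then (5) gives part 2 with the stronger bound $\eta/(2R)$. For part 1, write $\theta_j-\mu_j=(\theta_j-\overline{\mathcal F}_j)+(\overline{\mathcal F}_j-\mu_j)$. Each term contributes at most $\eta/2$ to the inner product in absolute value. ∎

### A.2. Proof of Proposition 3.3

Suppose that the ratio of the number of labelings to $n^e$ is unbounded over families of the given type. Keep one member for each labeling. We construct a ladder of length $E=e+1$ of the same type.

*Step 1: Bounded configurations.* All data points, pins and unit balls about anchors lie in $\bigcup_jB(o_j,3)$. Join two of the balls $B(o_j,3)$ if they are within distance $\sigma$ of each other. Each connected group has diameter bounded in terms of $k$ and $\sigma$.

Translate the groups, with their contents, into a ball $B(0,R)$ with $R=R(k,\sigma)\ge1$, keeping different groups more than $\sigma$ apart. This preserves the labelings, the separation bound, the pins and their being spread.

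*Step 2: Repeated voting.* Fix $\eta>0$, and take a family $\mathcal F$ for which $|\mathcal F|/n^e$ is sufficiently large in terms of $k,\sigma,e,\eta$. By pigeonholing, pass to a constant fraction $\mathcal G_0$ of it on which each $\|\theta_j\|^2$ varies by at most $\eta$.

Given $\mathcal G_t$ with $0\le t\le E$, apply Lemma A.1 with $W=\{\mu_j^s:s<t,\ j\in[k]\}$. This produces $\mathcal F_t\subseteq\mathcal G_t$ and a tuple $\mu^t$.

If $t<E$, give each index its most frequent label in $\mathcal F_t$, breaking ties arbitrarily. At most one member agrees with this vote everywhere. Provided $|\mathcal F_t|\ge2$, there are therefore an index $i$ and a label $l$, different from the voted label of $i$, such that
$$
\mathcal G_{t+1}:=\{\theta\in\mathcal F_t:\ell_\theta(i)=l\}
$$
has at least $|\mathcal F_t|/(2kn)$ members. Put $y_{t+1}=x_i$ and $l_{t+1}=l$, and let $j_{t+1}$ be the voted label of $i$.

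Each round loses a factor $O(n)$. Our choice of $\mathcal F$ thus ensures that $|\mathcal F_t|\ge2$ for all $t\le e$. The construction reaches a nonempty $\mathcal F_E$, and we fix $\theta\in\mathcal F_E$.

*Step 3: Approximate ladder relations.* Since $\theta$ belongs to every $\mathcal F_t$, part 1 of Lemma A.1 gives
$$
|\langle\theta_j-\mu_j^t,\mu_l^s\rangle|\le\eta\qquad(s\le t,\ \ j,l\in[k]). \tag{6}
$$
Suppose a point $x\in B(0,R)$ satisfies $\|x-\theta'_j\|^2\le1$ for at least a fraction $1/k$ of the members $\theta'\in\mathcal F_t$. Average this inequality over those members. Part 2 of Lemma A.1 and the choice of $\mathcal G_0$ then give
$$
\|x\|^2-2\langle x,\mu_j^t\rangle+\|\theta_j\|^2\le1+(2R+1)\eta . \tag{7}
$$
At stage $t$, this applies to $(x,j)=(y_{t+1},j_{t+1})$ if $t<E$, and to $(x,j)=(y_t,l_t)$ if $t\ge1$. It also applies to every pin $x\in Q_j$.

*Step 4: The limit.* The number of vectors $\theta_j$, $\mu_j^t$, $y_t$ and pins is bounded in terms of $k$ and $E$. After applying a linear isometry to their span, they lie in a fixed ball of a fixed Euclidean space. Let $\eta\to0$ along a sequence for which the labels $j_t,l_t$ are constant and all the vectors converge. The separation bound and the property of being spread pass to the limit.

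For the limiting vectors, put $V_t=\operatorname{span}\{\mu_j^s:s\le t,\ j\in[k]\}$. By (6), $P_t\theta_j=\mu_j^t$. The left side of (7) then equals $\|x-P_t\theta_j\|^2+\|\xi_j^t\|^2$, so (7) becomes $x\in B_j^t$. Hence $y_t\in B_{j_t}^{t-1}\cap B_{l_t}^t$ for each $t\in[E]$, and any pins satisfy $Q_j\subset B_j^t$. This is the required ladder. ∎

## Appendix B. Proofs for Section 5 (ladders with spread pins)

We prove Lemma 5.1. Put $\lambda=2^{-14}$ and $K=\lfloor k/2\rfloor$, so that $k\le3K$. Call step $t$ *cheap* if $\|w_{l_t}^t\|\le\lambda$. By (2), at most $3K\lambda^{-2}$ steps are not cheap.

*Step 1: Residuals at a cheap step.* Let $t$ be cheap, with donor $j$ and receiver $l$. By (4),
$$
\|\xi_j^{t-1}+\xi_l^{t-1}\|\le\lambda . \tag{8}
$$
The set $Q_j\cup Q_l$ has diameter at least $1/8$ and lies in the union of the intersecting balls $B_j^{t-1}$ and $B_l^t$. Hence $2r_j^{t-1}+2r_l^t\ge1/8$, and one of these radii is at least $2^{-5}$. So one of $\|\xi_j^{t-1}\|$ and $\|\xi_l^t\|$ is at most
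$$
\sqrt{1-2^{-10}}\le1-2^{-11}=1-8\lambda .
$$
Using (8) and $\|\xi_l^{t-1}\|\le\|\xi_l^t\|+\lambda$, we obtain in either case
$$
\max\bigl\{\|\xi_j^{t-1}\|^2,\ \|\xi_l^{t-1}\|^2\bigr\}\le1-6\lambda . \tag{9}
$$

*Step 2: Decomposition into stars.* Consider only the labels that take part in a cheap step, as donor or receiver. For such a label $l$, let $\tau_l$ be the first cheap step in which it takes part, and let $\pi(l)$ be the other label of that step. Then $\tau_{\pi(l)}\le\tau_l$, and equality implies $\pi(\pi(l))=l$.

Process these labels in nonincreasing order of $\tau_l$. If the current label $l$ has not been declared a *hub*, declare it a *leaf* and declare $\pi(l)$ its hub. This never turns an earlier leaf into a hub. Indeed, if $\pi(l)$ had already been processed as a leaf, then $\tau_{\pi(l)}=\tau_l$, and $l=\pi(\pi(l))$ would already be a hub.

Every hub has a leaf, and every leaf has exactly one hub. So there are at most $K$ hubs.

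*Step 3: Charging a star to its hub.* Let $T_l$ be the set of cheap steps received by $l$, and put
$$
R_l=\sum_{t\in T_l}\|w_l^t\|^2 .
$$
The sets $T_l$ are disjoint, and all elements of $T_l$ are at least $\tau_l$. For a leaf $l$ with hub $a$, put $R_l'=\sum_{t\in T_l}\|w_a^t\|^2$. By (2) and by (8) at step $\tau_l$,
$$
\sum_{t\in T_l}\|w_l^t+w_a^t\|^2\le\lambda^2 .
$$
The triangle inequality gives $|\sqrt{R_l}-\sqrt{R'_l}|\le\lambda$. Since $R_l,R_l'\le1$, it follows that $R_l\le R_l'+2\lambda$.

Every leaf $l$ of $a$ has $\tau_l\ge\tau_a$. Disjointness of the sets $T_l$, and (9) at step $\tau_a$, therefore give
$$
R_a+\sum_{l\text{ leaf of }a}R_l'\le\sum_{t\ge\tau_a}\|w_a^t\|^2=\|\xi_a^{\tau_a-1}\|^2\le1-6\lambda .
$$
If there are $h\le K$ hubs, summing over the stars yields
$$
\sum_lR_l\le h(1-6\lambda)+2\lambda(k-h)\le K(1-6\lambda)+2\lambda(k-K)\le K(1-2\lambda).
$$

*Step 4: Conclusion.* By (4), each cheap step contributes at least $\sigma^2-4$ to this sum. Also $1/(\sigma^2-4)=M+\sigma^{-2}\le M+1$. Adding the steps that are not cheap gives
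$$
E\le K\bigl[(1-2\lambda)(M+1)+3\lambda^{-2}\bigr].
$$
Since $M\ge2^{43}=2\lambda^{-3}$, we have $2\lambda M\ge4\lambda^{-2}$. Hence
$$
E\le K(M+1-\lambda^{-2})\le K(\lfloor M\rfloor-1). \qquad ∎
$$
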